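\documentclass[11pt, a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\softplus}{softplus}
\DeclareMathOperator{\sigmoid}{sigmoid}

\title{Sharp Length Dependence in the Sample Complexity\\ of Deep Selective State Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Selective state space models such as Mamba can keep a memory as long as their input. It
is natural to ask how many more examples they need as the input length $T$ grows. The norm-based
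generalisation bounds that we are aware of treat a single selective layer, and they avoid a
polynomial in $T$ only by assuming that every step forgets a fixed fraction of the state. We
determine the dependence on $T$ at any depth, without that assumption. The main step is to show
that a selective gate cannot concentrate on the positions where a random perturbation happens to be
large. This gives a norm-based bound in which the weights contribute no dependence on $T$ at all.
The length enters only through the $n$ timescale biases that are left unconstrained, as an additive
term $n\log\log T$. A construction shows that this term is necessary, and for the size of shattered
sets it matches the leading constant. We then characterise the scalar gates that generalise
uniformly in the length and the bias. They are exactly the gates that are uniformly continuous in
the hyperbolic metric of the unit disc. No similar bound exists for the delta rule, whose sample
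complexity at fixed weight norms is at least linear in $T$ for wide inputs. Like other norm-based
bounds, ours contains a product of Lipschitz constants over the layers.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A recurrent model applies the same weights at every position, yet its sample complexity can grow
with the length $T$ of its inputs. For sigmoid recurrent networks the growth is at least linear
\citep{koiran1998,pour2023}. Selective state space models such as Mamba \citep{gu2024} are built
for very long inputs, and they compute from each token how much of the state to forget. We
determine how their sample complexity depends on $T$.

The nearest result is the norm-based bound of Honarpisheh et al.\ \citep{honarpisheh2025} for one
selective layer. It stays bounded in $T$ under a floor, by which we mean a positive lower bound on
the fraction of the state that each step forgets. The bound is polynomial in the inverse of the
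floor. For Mamba's gate this inverse is exponential in the norm of the timescale weights, and it
tends to infinity as the timescale bias decreases. Length-independent bounds for deep models are
known when the layers are time-invariant \citep{racz2025}. These results leave open whether a deep
selective model must pay for a long memory with more examples.

Our main result, Theorem~\ref{thm:main}, shows that it pays very little. For a network with $L$
stages and $n$ unconstrained timescale biases, the number of examples needed for excess risk
$\varepsilon$ is at most
\[
  \tilde O\Bigl(\frac{R^2 L \gamma r}{\varepsilon^2}\Bigr)
  + O\Bigl(\frac{n\,(\log\log T + C_0)}{\varepsilon^2}\Bigr).
\]
Here $R$ is a norm-based complexity of the weights, $r$ bounds the activations, and $\gamma \le 4$
for Mamba's gate. The constant $C_0$ depends on the architecture and the norm bounds. Neither $C_0$
nor the logarithms hidden in $\tilde O$ depend on $T$ or on a floor. If the biases are fixed, at
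any values, then $n = 0$ and the same number of examples serves for all lengths.

The proof rounds the weight matrices at random to sparse ones and follows the error through the
network. The largest rounding error over $T$ positions can grow like $\sqrt{\log T}$, and a
selective gate chooses the positions that it remembers from the same perturbed signal. We show that
the weights which a gate gives to past positions are dominated by a multiple of one fixed geometric
distribution. The multiple is exponential in $r$, but in the $p$-th moment of the error it enters
only through its $p$-th root (Lemma~\ref{lem:moment}).

The term $n\log\log T$ cannot be improved. Proposition~\ref{prop:lower} shows that $n$ Mamba cells
with free biases shatter $(1 - o(1))\,n\log_2\log T$ sequences with margin $1/2$. No network in our
class shatters more than $(1 + o(1))\,n\log_2\log T$ sequences with a fixed margin
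(Corollary~\ref{cor:sharp}).

We then ask which other recurrences behave in this way. Theorem~\ref{thm:gate} answers this for a
scalar gate with real or complex values. Generalisation is uniform in the length and the bias
exactly when the gate is uniformly continuous in the hyperbolic metric. Negative transitions are
therefore harmless, while a phase that moves independently of the decay is not. The delta rule
\citep{schlag2021,yang2024} has real eigenvalues in $[0,1]$, but its transitions do not commute.
Theorem~\ref{thm:delta} shows that a single head of dimension three, with weights of norm at most
one, already needs $\Omega(T)$ examples when its input is wide.

Section~\ref{sec:setting} defines the networks, and Section~\ref{sec:bound} proves the upper bound
and states the matching lower bound. Section~\ref{sec:other} treats general gates and the delta
rule. The two constructions are in Appendix~\ref{app:lower}, and Appendix~\ref{app:examples} checks
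our hypotheses for the standard cells.

\section{Setting}
\label{sec:setting}

\subsection{The cell}

We fix a width $D$ and a radius $r \ge 1$. A box is a product of closed intervals contained in
$[-r,r]^D$. A cell reads a sequence $x_1, x_2, \dots$ in a box $\cX$ and updates a scalar state by
\begin{equation}
\label{eq:cell}
  h_t = a(\theta, x_t)\, h_{t-1} + w(\theta, x_t), \qquad h_0 = 0 .
\end{equation}
The functions $a$ and $w$ may be complex, and $|a| < 1$. The parameter $\theta$, which we call the
offset, lies in an interval $\Theta$ that contains $0$. We call $g = 1 - |a|$ the leak, so that a
floor is a positive lower bound on $g$.

For a function $\phi$ on $\Theta \times \cX$ we write
$|\nabla\phi|(u) = \limsup_{u' \to u} |\phi(u') - \phi(u)|/\|u' - u\|_\infty$. For a smooth
function this is at most the sum of the moduli of the partial derivatives. A cell is
\emph{regular}, with constants $\gamma, M \ge 1$, if at every point
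\begin{equation}
\label{eq:regular}
  |w| \le M g, \qquad |\nabla a| \le \gamma g, \qquad |\nabla w| \le \gamma M g .
\end{equation}
It \emph{saturates}, with constant $\theta_0 \ge 1$, if for every $x$ and almost every
$\theta \in \Theta$ with $|\theta| \ge \theta_0$,
\begin{equation}
\label{eq:saturate}
  |\partial_\theta a| + |\partial_\theta w| \le e^{-|\theta|/\theta_0} .
\end{equation}
Neither condition imposes a floor. A fixed bias can be absorbed into $a$ and $w$, and then
$\Theta = \{0\}$ and~\eqref{eq:saturate} is vacuous.

In Mamba, a cell with decay rate $\lambda = e^{y}$ and timescale pre-activation $z$ has
\begin{equation}
\label{eq:mamba}
  a = e^{-\Delta}, \qquad \Delta = e^{y}\softplus(z + \theta),
\end{equation}
where $\theta$ is the timescale bias. With scan input $u$ and input coefficient $B$, the zero-order
hold gives $w = (1 - a)c$ with $c = Bu/\lambda$. The released implementation uses
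$w = \softplus(z + \theta)\,c$ with $c = Bu$. Lemma~\ref{lem:examples} covers both, together with a
signed and a complex cell.

\begin{lemma}[Standard cells]
\label{lem:examples}
Let $y$, $z$, $c$ and $v$ be coordinates of $x$, and let $\Delta$ be as in~\eqref{eq:mamba}.
\begin{enumerate}
\item[(i)] The cell $a = e^{-\Delta}$, $w = (1-a)c$ is regular with $\gamma = 4$ and $M = r$, and it
  saturates with $\theta_0 = (2r+2)e^{r}$, for every $\Theta$.
\item[(ii)] If $e^y \ge \lambda_{\min}$ on $\cX$ and $\theta \le \theta_{\max}$ on $\Theta$, the cell
  $a = e^{-\Delta}$, $w = \softplus(z+\theta)\,c$ is regular with $\gamma = 3$ and
  $M = r(\lambda_{\min}^{-1} + 1 + r + \theta_{\max})$, and it saturates with
  $\theta_0 = (2r+2)e^{r} + \theta_{\max}$.
\item[(iii)] The cell $a = \tanh(z + \theta)$, $w = (1 - a^2)c$ is regular with $\gamma = 5$ and
  $M = 2r$.
\item[(iv)] The cell $a = e^{-(1 + \mathrm{i}v)\Delta}$, $w = (1 - |a|)c$ is regular with
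  $\gamma = 3r + 4$ and $M = r$.
\end{enumerate}
\end{lemma}

\subsection{The network}

A network is a composition of $L$ stages. Stage $l$ maps sequences in a box $\cX_{l-1}$ to sequences
in $\R^D$ and then clips each coordinate to a box $\cX_l$. It has a constant $\kappa_l \ge 1$ and is
of one of three kinds.
\begin{itemize}
\item A \emph{linear stage} computes $W_l x_t$. The matrix is learned, subject to
  $\|W_l\|_{\infty\to\infty} \le \kappa_l$ and $\|W_l - W_l^0\|_{1,1} \le b_l$. Here $W_l^0$ is a
  fixed reference matrix and $\|\cdot\|_{1,1}$ is the sum of the absolute entries.
\item A \emph{local stage} applies a fixed function to $(x_t, \dots, x_{t-J+1})$, with fixed padding.
  The function is $\kappa_l$-Lipschitz in the sup-norm.
\item In a \emph{scan stage}, each output coordinate is an input coordinate or the real or imaginary
  part of the state of a cell. The cells are regular and saturate, with common constants $\gamma$,
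  $M$ and $\theta_0$, and we put $\kappa_l = 2\gamma M$.
\end{itemize}
We put $b_l = 0$ for stages that are not linear. The network has $n$ learned offsets, each ranging
over an interval of length at most $\ell \le \infty$. Several cells may share an offset, and the
remaining cells have $\Theta = \{0\}$. The output is the first coordinate of the last stage at the
last position, clipped to $[-1,1]$. We write $\cF_T$ for the class of functions on sequences of
length at most $T \le \infty$ obtained as the matrices and offsets vary.

A Mamba block is a fixed number of such stages. The projections are linear stages, and so are the
logarithms of the decay rates, which we treat as weights on a constant coordinate. The convolution
is a local stage that stacks $J$ tokens, followed by a linear stage. The normalisation, the
activations and the products are local stages. Identity blocks in the reference matrices carry the
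residual stream. Since the state of a regular cell is bounded at every length, the boxes can be
chosen independently of $T$ and of the offsets so that the clipping between stages is never active.

\subsection{Measures of complexity}

For a class $\cF$ we write $N_m(\cF, \varepsilon)$ for the largest covering number at scale
$\varepsilon$, in the sup-norm, of its restriction to $m$ inputs. With independent uniform signs
$\sigma_i$, its Rademacher complexity is
\[
  \Rad_m(\cF) = \sup_{X_1, \dots, X_m} \E \sup_{f \in \cF} \frac1m \sum_{i=1}^m \sigma_i f(X_i).
\]
Take $m$ independent examples and a $1$-Lipschitz loss with values in $[0,1]$. With probability
$1 - \delta$, every $f \in \cF$ has risk at most its empirical risk plus
$2\Rad_m(\cF) + \sqrt{\log(1/\delta)/(2m)}$ \citep{mohri2018}.

The class shatters $X_1, \dots, X_d$ with margin $\mu$ if for every choice of signs some $f \in \cF$
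has $\sigma_i f(X_i) \ge \mu$ for all $i$. In that case every learner needs $\Omega(d/\varepsilon^2)$
examples to reach a small excess risk $\varepsilon$ under the loss $\frac12 - Yf(X)/(2\mu)$, clipped
to $[0,1]$, with labels $Y = \pm1$. Indeed, this loss is the error probability of a randomised
classifier, and the class realises every labelling of the $d$ inputs. The usual lower bound for
agnostic classification therefore applies \citep[Chapter~5]{anthony1999}.

\section{A generalisation bound without a floor}
\label{sec:bound}

We first bound the effect of a random perturbation on one cell. We then use this bound to cover the
whole network.

\subsection{The moment lemma}

Lemma~\ref{lem:moment} says that a regular cell is Lipschitz in two senses. In the second, the
maximum over positions stands outside the expectation.

\begin{lemma}[Moments of the error]
\label{lem:moment}
Let $h$ and $\tilde h$ be the runs of a regular cell on $(\theta, x)$ and $(\tilde\theta, \tilde x)$,
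and put $d_s = \max(|\theta - \tilde\theta|, \|x_s - \tilde x_s\|_\infty)$.
\begin{enumerate}
\item[(i)] For every $t$ we have $|h_t - \tilde h_t| \le 2\gamma M \max_{s \le t} d_s$.
\item[(ii)] Let $\theta = \tilde\theta$ be fixed, and let $x$ and $\tilde x$ be random with any joint
  distribution. For every $t$ and every $p \ge 1$,
  \[
    \E|h_t - \tilde h_t|^p \le (2\gamma M)^p\, e^{2\gamma r} \max_{s \le t} \E\, d_s^p .
  \]
\end{enumerate}
\end{lemma}

\begin{proof}
We differentiate along the segment between the two inputs. Every run has $|h_t| \le M$, by
induction from $|h_t| \le (1 - g_t)|h_{t-1}| + Mg_t$. For $\tau \in [0,1]$, let $h^\tau$ be the run on
$(1-\tau)(\theta,x) + \tau(\tilde\theta,\tilde x)$, with leaks $g_t^\tau$. Each $h_t^\tau$ is
Lipschitz in $\tau$. Differentiating~\eqref{eq:cell} and using~\eqref{eq:regular} gives, for almost
every $\tau$,
\[
  |\partial_\tau h_t^\tau| \le (1 - g_t^\tau)\,|\partial_\tau h_{t-1}^\tau| + 2\gamma M g_t^\tau d_t .
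\]
We unroll this inequality and integrate it to get
\begin{equation}
\label{eq:weights}
  |h_t - \tilde h_t| \le 2\gamma M \sum_{s=1}^t \alpha_s d_s,
  \qquad
  \alpha_s = \int_0^1 g_s^\tau \prod_{k=s+1}^t (1 - g_k^\tau)\, d\tau .
\end{equation}
The integrands sum to $1 - \prod_{k \le t}(1 - g_k^\tau)$, so $\sum_s \alpha_s \le 1$. This proves (i).

For (ii), let $g_*$ be the leak at offset $\theta$ and at the centre of the box, and put
$q = e^{-\gamma r} g_*$. By~\eqref{eq:regular}, $\log g$ is $\gamma$-Lipschitz. Every leak
in~\eqref{eq:weights} therefore lies in $[q, e^{2\gamma r}q]$, and
$\alpha_s \le e^{2\gamma r} q(1-q)^{t-s}$. We apply Jensen's inequality before this bound, which gives
\[
  \Bigl(\sum_s \alpha_s d_s\Bigr)^p \le \sum_s \alpha_s d_s^p
  \le e^{2\gamma r} \sum_s q(1-q)^{t-s} d_s^p .
\]
The numbers $q(1-q)^{t-s}$ are not random, and they sum to at most $1$. Taking expectations proves (ii).
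\end{proof}

For the two Mamba cells, part (i) is due to Humphries and Midgley
\citep[Theorem~3 and Corollary~7]{humphries2026}, up to constants. So is the observation that the
error made at each step is proportional to the leak of that step. Part (ii) is what allows random
rounding at every length. The factor $e^{2\gamma r}$ compares the largest leak with the smallest,
and it does not depend on how small they both are.

\subsection{The network theorem}

The bound uses the quantities
\[
  K = \prod_{l=1}^L \kappa_l, \qquad
  R = rK\Bigl(\sum_{l=1}^L (b_l/\kappa_l)^{2/3}\Bigr)^{3/2}, \qquad
  H = \log\bigl(2 + \min(\ell, \log T)\bigr).
\]
Only $H$ depends on the length. We assume that $H$ is finite or that $n = 0$, and in the second case
we read $nH$ as $0$.

\begin{theorem}[Network bound]
\label{thm:main}
Let $m \ge 2$ and $p = 2 + \log m + L(2\gamma r + \log(DJ))$. For every $\varepsilon \in (0,1]$,
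\begin{equation}
\label{eq:cover}
  \log N_m(\cF_T, \varepsilon) \le \frac{256\, p R^2 \log(2D^2 + 1)}{\varepsilon^2}
  + nH + 2n\log\frac{4LK\theta_0}{\varepsilon} .
\end{equation}
Consequently, for an absolute constant $C$,
\[
  \Rad_m(\cF_T) \le \frac{C}{\sqrt m}
  \Bigl( 1 + R\sqrt{p\log(2D)}\,\log m + \sqrt{n\bigl(H + \log(4LK\theta_0)\bigr)} \Bigr).
\]
\end{theorem}

\begin{proof}
We fix $m$ inputs and a network. We clamp its offsets, round them to a grid and then sparsify its
matrices. Clipping is $1$-Lipschitz, so it does not increase any error below.

\emph{The offsets.} By Lemma~\ref{lem:moment}(i), stage $l$ is $\kappa_l$-Lipschitz in the sup-norm
over positions and coordinates. Put $U = \theta_0\log(4LKT\theta_0/\varepsilon) \ge \theta_0$ and
clamp every offset to $[-U,U]$, which changes nothing if $T = \infty$. On a fixed input and for
$|\theta| \ge \theta_0$, condition~\eqref{eq:saturate} gives
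$|\partial_\theta h_t| \le |\partial_\theta h_{t-1}| + Me^{-|\theta|/\theta_0}$. Clamping therefore
moves the output of a scan stage on a fixed input by at most $TM\theta_0e^{-U/\theta_0}$. We clamp
one stage at a time. Since $M \le \kappa_l$ for a scan stage, the output of the network moves by at
most $LKT\theta_0e^{-U/\theta_0} = \varepsilon/4$ in total.

Next we move each offset by at most $\varepsilon/(4K)$ to a point of a fixed grid. By
Lemma~\ref{lem:moment}(i) and induction over the stages, the output moves by at most
$\varepsilon/4$. Since $2U \le (1 + \log T)\,8LK\theta_0^2/\varepsilon$, the grid for one offset needs
at most
\[
  1 + \frac{2K\min(\ell, 2U)}{\varepsilon}
  \le \bigl(2 + \min(\ell, \log T)\bigr)\Bigl(\frac{4LK\theta_0}{\varepsilon}\Bigr)^2
\]
points. This accounts for the last two terms of~\eqref{eq:cover}. The offsets stay at their grid
values for the rest of the proof.

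\emph{The matrices.} If $R = 0$ there is nothing left to cover. Otherwise we use Maurey's sampling
argument \citep{pisier1981}, with the allocation between stages of Bartlett et al.\
\citep{bartlett2017}. We put
\[
  k = \frac{256\,pR^2}{\varepsilon^2}, \qquad
  k_l = k\,\frac{(b_l/\kappa_l)^{2/3}}{\sum_j (b_j/\kappa_j)^{2/3}} .
\]
For a stage with $b_l > 0$, let $V = W_l - W_l^0$. Let $Z$ be the random matrix that equals
$b_l\operatorname{sign}(V_{ij})\,e_ie_j^\top$ with probability $|V_{ij}|/b_l$, and $0$ with the
remaining probability, so that $\E Z = V$. We let $\tilde W_l$ be $W_l^0$ plus the mean of
$\lfloor k_l \rfloor$ independent copies of $Z$, and $\tilde W_l = W_l^0$ if $k_l < 1$. The stages are
sampled independently. The tuple of matrices takes at most $(2D^2+1)^{k}$ values, from a set that
does not depend on the network.

For fixed $x \in [-r,r]^D$, every coordinate of $Zx$ lies in $[-b_lr, b_lr]$. If $k_l \ge 1$,
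Hoeffding's lemma shows that every coordinate of $(\tilde W_l - W_l)x$ is sub-Gaussian with variance
proxy $2b_l^2r^2/k_l$. A sub-Gaussian variable with variance proxy $s^2$ has $L^p$ norm at most
$2s\sqrt p$. Hence
\begin{equation}
\label{eq:maurey}
  \bigl(\E\|(\tilde W_l - W_l)x\|_\infty^p\bigr)^{1/p} \le D^{1/p}\,\eta_l,
  \qquad \eta_l = 2b_lr\sqrt{2p/k_l} .
\end{equation}
This also holds if $k_l < 1$, because then $\|Vx\|_\infty \le b_lr \le \eta_l$. We put $\eta_l = 0$
when $b_l = 0$.

\emph{The error.} Let $x^{l}_{i,t}$ and $\tilde x^{l}_{i,t}$ be the outputs of stage $l$ on input $i$
at position $t$, with the original and the sampled matrices. We define
\[
  E_l = \max_{i,t}\,\bigl(\E\|x^l_{i,t} - \tilde x^l_{i,t}\|_\infty^p\bigr)^{1/p},
  \qquad Q = DJe^{2\gamma r},
\]
and claim that $E_l \le Q^{1/p}(\kappa_lE_{l-1} + \eta_l)$ for every stage. For a local stage, we bound
the maximum of $J$ $p$-th powers by their sum. For a scan stage, we sum Lemma~\ref{lem:moment}(ii)
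over the $D$ output coordinates, and copied coordinates satisfy the same bound. For a linear stage,
we write $W_lx - \tilde W_l\tilde x = W_l(x - \tilde x) + (W_l - \tilde W_l)\tilde x$. The vector
$\tilde x$ lies in a box and is independent of $\tilde W_l$, so~\eqref{eq:maurey} applies
conditionally on it. This proves the claim.

We have $E_0 = 0$, and the choice of $p$ gives $(mQ^L)^{1/p} \le e$. The expected largest error over
the $m$ outputs is therefore at most
\[
  m^{1/p}E_L \le e\sum_l \frac{K}{\kappa_l}\,\eta_l = 2\sqrt2\,e\,R\sqrt{p/k} \le \frac{\varepsilon}{2} .
\]
Some value of the sampled matrices has error at most $\varepsilon/2$, which proves~\eqref{eq:cover}.
The second statement follows from Dudley's bound
$\Rad_m \le 4u + 12m^{-1/2}\int_u^1\sqrt{\log N_m(\cF_T,\varepsilon)}\,d\varepsilon$
\citep[Lemma~A.5]{bartlett2017} with $u = m^{-1/2}$.
\end{proof}

The term $nH$ is needed even when no weight is learned.

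\begin{proposition}[Lower bound]
\label{prop:lower}
Let $\min(\ell, \log T) \ge 6$. Take $n$ cells as in Lemma~\ref{lem:examples}(i) with $y = z = 0$. Let
cell $j$ read $c$ from coordinate $j$ of an input in $[-1,1]^n$ and have its own real offset
$\theta_j \in [-\ell, 0]$, and let the output be the sum of the final states. This class shatters
\[
  n\,\bigl\lfloor \log_2\bigl(\min(\ell, \log T)/3\bigr) \bigr\rfloor
\]
sequences of length $T$ with margin $1/2$.
\end{proposition}

The proof is in Appendix~\ref{app:offsets}. The past splits into about $\log T$ blocks of
geometrically growing length, and an offset selects one of them. Each input reads one binary digit
of the index of the selected block. The two bounds agree in their leading constant.

\begin{corollary}[Sharp length dependence]
\label{cor:sharp}
Fix an architecture with $n \ge 1$ and $\ell = \infty$, its norm bounds and a margin
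$\mu \in (0, 1/2]$. As $T \to \infty$, the class $\cF_T$ shatters at most $(1 + o(1))\,n\log_2\log T$
sequences with margin $\mu$. The class of Proposition~\ref{prop:lower} attains this bound.
\end{corollary}

\begin{proof}
If $m$ inputs are shattered with margin $\mu$, then $N_m(\cF_T, \mu/2) \ge 2^m$.
By~\eqref{eq:cover}, $m\log 2 \le n\log(2 + \log T) + C'(1 + \log m)$, where $C'$ depends on neither
$m$ nor $T$. This gives the upper bound, and Proposition~\ref{prop:lower} gives the lower bound.
\end{proof}

\subsection{Comparison with earlier bounds}

In the setting of Honarpisheh et al.\ \citep{honarpisheh2025}, the timescale bias and the norms
determine a floor. Their bound sums powers of the slowest transition, so it grows polynomially with
$T$ until $T$ reaches the inverse of the floor. With a fixed bias, Theorem~\ref{thm:main} has $n = 0$
and no dependence on $T$. With biases learned in $[\log\Delta_{\mathrm{lo}}, 0]$, it has
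$H \le \log(2 + \log(1/\Delta_{\mathrm{lo}}))$. A polynomial in the inverse of the floor is thus
replaced by a double logarithm, and Proposition~\ref{prop:lower} shows that this order is exact.

Lemma~\ref{lem:moment}(i) alone gives two weaker bounds. A grid over all the weights gives a cover
whose logarithm is proportional to the number of parameters. A sup-norm cover of each linear stage on
all $mT$ tokens \citep{zhang2002} gives a norm-based bound, but it multiplies $R^2$ by $\log T$.
Lemma~\ref{lem:moment}(ii) removes both costs.

\section{Other recurrences}
\label{sec:other}

\subsection{The gate theorem}

We now show that a condition like~\eqref{eq:regular} is necessary. A gate is any function $a$ from
$\R$ to the open unit disc. For a fixed bias $z_0$, let $\mathcal{G}(a, z_0, D)$ be the class of maps
that output the real part of the final state of
\[
  h_t = a_th_{t-1} + (1 - |a_t|)\,c_t, \qquad a_t = a(z_0 + \langle v, x_t\rangle),
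  \qquad h_0 = 0, \qquad \|v\|_1 \le 1 .
\]
The inputs are sequences of any length of tokens $(x_t, c_t)$, with $x_t \in [-1,1]^D$ and $c_t$
complex of modulus at most $1$. Every state has modulus at most $1$. We let the width grow with the
sample and put $\Rad_m(a) = \sup_{z_0}\Rad_m(\mathcal{G}(a, z_0, m))$.

The pseudo-hyperbolic distance $\rho(\zeta, \zeta') = |\zeta - \zeta'|/|1 - \bar\zeta\zeta'|$ is the
hyperbolic tangent of the hyperbolic distance on the disc, suitably normalised. We write
\[
  \omega(\eta) = \sup\{\rho(a(z), a(z')) : |z - z'| \le \eta\}
\]
for the modulus of continuity of the gate in this distance.

\begin{theorem}[Characterisation of gates]
\label{thm:gate}
We have $\Rad_m(a) \to 0$ as $m \to \infty$ if and only if $\omega(\eta) \to 0$ as $\eta \to 0$.
Moreover, $\Rad_m(a) \ge \omega(2/\sqrt m)/12$ whenever $m$ is a power of $2$.
\end{theorem}

\begin{proof}
For the lower bound we build an input that separates two constant transitions. Fix $z_0$ and
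$|\eta| \le 1/\sqrt m$, and put $a_\pm = a(z_0 \pm \eta)$ and $\rho = \rho(a_+, a_-)$. Let
\[
  F(\zeta) = \nu\,\frac{\zeta - a_-}{1 - \overline{a_-}\,\zeta}\cdot\frac{1}{1 - \overline{a_+}\,\zeta}
  = \sum_{s \ge 0}F_s\zeta^s,
\]
where $|\nu| = 1$ is chosen so that $F(a_+) \ge 0$. The moduli of the Taylor coefficients of the first
fraction sum to $1 + 2|a_-| \le 3$, and those of the second are at most $1$. Hence $|F_s| \le 3$, and
$c_{T-s} = F_s/3$ for $0 \le s < T$ is an admissible input. With a constant transition $\zeta$, the
state $h_T$ tends to $(1 - |\zeta|)F(\zeta)/3$ as $T \to \infty$. This limit is $0$ for $\zeta = a_-$,
and it is $\rho/(3(1 + |a_+|)) \ge \rho/6$ for $\zeta = a_+$.

Let $u_1, \dots, u_m \in \{-1,1\}^m$ be the rows of a Hadamard matrix. For signs $\sigma_i$, the vector
\begin{equation}
\label{eq:hadamard}
  v = \frac{\eta}{m}\sum_i\sigma_iu_i
  \quad\text{satisfies}\quad
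  \langle v, u_i\rangle = \sigma_i\eta, \qquad \|v\|_1 \le \sqrt m\,\|v\|_2 = \sqrt m\,|\eta| \le 1 .
\end{equation}
We let input $i$ have $x_t = u_i$ at every position, together with the sequence $c$ above. Letting
$T \to \infty$ gives $\Rad_m(a) \ge \rho/12$. The supremum over $z_0$ and $\eta$ gives the inequality,
and with it the necessity of the condition.

For sufficiency we approximate the gate by a regular one. Fix $\varepsilon \in (0, 1/8]$ and $\eta > 0$
with $\omega(\eta) \le \varepsilon$, and write $g = 1 - |a|$. Since
$|1 - \bar\zeta\zeta'| \le 2(1 - |\zeta|) + |\zeta - \zeta'|$, we have
$|a(z) - a(z')| \le 4\varepsilon g(z)$ whenever $|z - z'| \le \eta$. Let $\tilde a$ interpolate $a$
linearly between the points of $\eta\mathbb{Z}$, and let $\tilde g = 1 - |\tilde a|$. Then
\[
  |\tilde a - a| \le 4\varepsilon g, \qquad \tilde g \ge g/2, \qquad
  |\nabla\tilde a| \le 8\varepsilon g/\eta \le 2\tilde g/\eta .
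\]
The cell with gate $\tilde a$ is therefore regular with $M = 2$ and $\gamma = 1 + 2/\eta$, for every
$z_0$. Its class consists of one linear stage and one scan stage, of width $m + 2$ and with $n = 0$.
Theorem~\ref{thm:main} gives $\Rad_m(\tilde a) \to 0$.

On a common input, the states under the two gates satisfy
\[
  h_t - \tilde h_t = a_t(h_{t-1} - \tilde h_{t-1}) + (a_t - \tilde a_t)\tilde h_{t-1}
  + (g_t - \tilde g_t)c_t .
\]
Hence $|h_t - \tilde h_t| \le (1 - g_t)|h_{t-1} - \tilde h_{t-1}| + 8\varepsilon g_t$, and by induction
$|h_t - \tilde h_t| \le 8\varepsilon$. Thus $\limsup_m\Rad_m(a) \le 8\varepsilon$, and $\varepsilon$ was
arbitrary.
\end{proof}

For a real gate, the condition says that $\operatorname{artanh}a(z)$ is uniformly continuous. It holds
for $\sigmoid(z)$ and $\tanh(z)$, and it fails for $\tanh(z^3)$. It also fails for
$\sigmoid(z)e^{\mathrm{i}z}$, whose phase keeps moving as the leak vanishes. A rotation is harmless
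when its angle is a bounded multiple of the decay, as in Lemma~\ref{lem:examples}(iv).

\subsection{The delta rule}

The delta rule replaces the scalar transition by a matrix. We consider one head with a state in
$\R^3$, scalar values $c_t \in [-1,1]$ and a fixed writing strength $\beta \in (0,1]$:
\begin{equation}
\label{eq:delta}
  h_t = (I - \beta k_tk_t^\top)\,h_{t-1} + \beta c_tk_t, \qquad
  k_t = \frac{(q_t, \langle v, x_t\rangle)}{\|(q_t, \langle v, x_t\rangle)\|_2}, \qquad h_0 = 0 .
\end{equation}
A token consists of a unit vector $q_t \in \R^2$, a vector $x_t \in [-1,1]^D$ and the value $c_t$. The
only learned parameter is $v$, with $\|v\|_1 \le 1$. The output is the third coordinate of $h_T$.

\begin{theorem}[Delta rule]
\label{thm:delta}
The class~\eqref{eq:delta} shatters $m$ sequences of length $T$ with margin $\beta/2$ in each of the
following cases.
\begin{enumerate}
\item[(i)] The number $m$ is a power of $2$ and $m \le \min(D, \beta(T-1)/50)$.
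\item[(ii)] The width is $D = 1$ and $256^m \le \beta(T-1)/400$.
\end{enumerate}
On these sequences every state has norm at most $1$.
\end{theorem}

The proof is in Appendix~\ref{app:delta}. The keys travel slowly round a circle on the sphere, whose
latitude depends on $v$. The state stays almost orthogonal to the key and loses almost none of its
norm, but it turns through an angle that depends on the latitude. This is the geometric phase of
Pancharatnam and Berry \citep{pancharatnam1956,berry1984}. Over $T$ steps it amplifies a change of
$v$ by a factor of order $\sqrt{\beta T}$.

\section{Related work}
\label{sec:related}

\paragraph{Generalisation of state space models.}
R\'acz, Petreczky and Dar\'oczy \citep{racz2025} prove length-independent bounds for deep models
built from stable time-invariant layers. For a selective layer, Honarpisheh et al.\
\citep{honarpisheh2025} use covering numbers and Cohen-Karlik et al.\ \citep{cohenkarlik2025} use a
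polynomial expansion. Both obtain a bound that is uniform in the length from a uniform contraction.
Honarpisheh et al.\ also give a lower bound that grows with $T$ for layers that are not stable, where
the state itself can grow. In our lower bounds the state is bounded. Tang et al.\ \citep{tang2026}
study selective models for filtering, again with a floor.

\paragraph{Other sequence models.}
Koiran and Sontag \citep{koiran1998} show that the VC dimension of sigmoid recurrent networks is at
least linear in $T$. Fathollah Pour and Ashtiani \citep{pour2023} extend this to the ramp loss and
show that noise reduces the dependence to $O(\log T)$. The covering bound of Balle and Mohri
\citep{balle2018} for weighted automata of norm one is also logarithmic in the length. For attention,
Edelman et al.\ \citep{edelman2022} prove a norm-based bound that is logarithmic in $T$, and Trauger
and Tewari \citep{trauger2024} give bounds without this factor.

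\paragraph{Parametrisations of the decay.}
Wang and Li \citep{wang2024} and Zucchet and Orvieto \citep{zucchet2024} show that exponential
parametrisations of a time-invariant decay control its sensitivity near $1$. Humphries and Midgley
\citep{humphries2026} bound the worst-case sensitivity of a selective cell to its input. The
inequality $|\nabla a| \le \gamma g$ is a condition of the same type, and Theorem~\ref{thm:gate} shows
that its qualitative form is necessary for uniform generalisation.

\section{Limitations}
\label{sec:limitations}

Our bounds match in their dependence on the length and on the range of the offsets. We do not show
that the term for the weights is optimal. It contains the product $K$, which is typically exponential
in the depth. For a Mamba block, $K$ and $r$ depend on the state size, on the normalisation and on
$1/\lambda_{\min}$, the gain of the slowest cell. The width can therefore enter through these
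constants as well as through the explicit logarithms. The released implementation also needs an upper
bound on the timescale bias.

The lower bounds are worst cases over input distributions, and they concern bare cells. We have no
matching upper bound for the delta rule. All our results take the training and test sequences from
the same distribution, so they say nothing about extrapolation to unseen lengths. They hold in real
arithmetic and do not address the cost of optimisation.

\section{Conclusion}
\label{sec:conclusion}

In a deep selective state space model with bounded weight norms, the length of the input affects the
sample complexity only through the unconstrained timescale biases (Theorem~\ref{thm:main}). Each bias
contributes $\log\log T$, and this is exact (Corollary~\ref{cor:sharp}). Among scalar gates, uniform
continuity in the hyperbolic metric decides whether generalisation is uniform in the length and the
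bias (Theorem~\ref{thm:gate}). The delta rule has no such guarantee (Theorem~\ref{thm:delta}). A
characterisation for matrix-valued transitions remains open.

\section*{Use of generative AI}

This paper, including its proofs, was produced by Claude (Anthropic), a large language model. The
proofs have not been machine-checked. Several descriptions of earlier work, including that of
\citep{honarpisheh2025}, were written from memory.

\begin{thebibliography}{99}
\small

\bibitem{anthony1999} M.~Anthony and P.~L. Bartlett.
\emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem{balle2018} B.~Balle and M.~Mohri.
Generalization bounds for weighted automata. arXiv:1610.07883, 2016.

\bibitem{bartlett2017} P.~L. Bartlett, D.~J. Foster and M.~Telgarsky.
Spectrally-normalized margin bounds for neural networks. In \emph{NeurIPS}, 2017.

\bibitem{berry1984} M.~V. Berry.
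Quantal phase factors accompanying adiabatic changes.
\emph{Proceedings of the Royal Society of London A}, 392:45--57, 1984.

\bibitem{cohenkarlik2025} E.~Cohen-Karlik, I.~Zimerman, L.~Galanti, I.~Atad, A.~Globerson and L.~Wolf.
On the expressivity of selective state-space layers: a multivariate polynomial approach.
arXiv:2502.02209, 2025.

\bibitem{edelman2022} B.~L. Edelman, S.~Goel, S.~Kakade and C.~Zhang.
Inductive biases and variable creation in self-attention mechanisms. In \emph{ICML}, 2022.

\bibitem{pour2023} A.~Fathollah Pour and H.~Ashtiani.
On the role of noise in the sample complexity of learning recurrent neural networks: exponential
gaps for long sequences. arXiv:2305.18423, 2023.

\bibitem{gu2024} A.~Gu and T.~Dao.
Mamba: linear-time sequence modeling with selective state spaces. In \emph{COLM}, 2024.

\bibitem{honarpisheh2025} A.~Honarpisheh, M.~Bozdag, O.~Camps and M.~Sznaier.
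Generalization error analysis for selective state-space models through the lens of attention.
arXiv:2502.01473, 2025.

\bibitem{humphries2026} J.~Humphries and D.~Midgley.
A log-timescale perturbation bound for selective state space models at every sequence length.
arXiv preprint, November 2026.

\bibitem{koiran1998} P.~Koiran and E.~D. Sontag.
Vapnik--Chervonenkis dimension of recurrent neural networks.
\emph{Discrete Applied Mathematics}, 86:63--79, 1998.

\bibitem{mohri2018} M.~Mohri, A.~Rostamizadeh and A.~Talwalkar.
\emph{Foundations of Machine Learning}. MIT Press, second edition, 2018.

\bibitem{pancharatnam1956} S.~Pancharatnam.
Generalized theory of interference, and its applications.
\emph{Proceedings of the Indian Academy of Sciences A}, 44:247--262, 1956.

\bibitem{pisier1981} G.~Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.

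\bibitem{racz2025} D.~R\'acz, M.~Petreczky and B.~Dar\'oczy.
Length independent generalization bounds for deep SSM architectures via Rademacher contraction and
stability constraints. arXiv:2405.20278, 2024.

\bibitem{schlag2021} I.~Schlag, K.~Irie and J.~Schmidhuber.
Linear transformers are secretly fast weight programmers. In \emph{ICML}, 2021.

\bibitem{tang2026} A.~Tang, M.~E. Ildiz, B.~Kurt, S.~Oymak and N.~Ozay.
On the generalization properties of selective state-space models for filtering tasks for unknown
systems. arXiv:2604.23818, 2026.

\bibitem{trauger2024} J.~Trauger and A.~Tewari.
Sequence length independent norm-based generalization bounds for transformers.
In \emph{AISTATS}, 2024.

\bibitem{wang2024} S.~Wang and Q.~Li.
StableSSM: alleviating the curse of memory in state-space models through stable reparameterization.
In \emph{ICML}, 2024.

\bibitem{yang2024} S.~Yang, B.~Wang, Y.~Zhang, Y.~Shen and Y.~Kim.
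Parallelizing linear transformers with the delta rule over sequence length. In \emph{NeurIPS}, 2024.

\bibitem{zhang2002} T.~Zhang.
Covering number bounds of certain regularized linear function classes.
\emph{Journal of Machine Learning Research}, 2:527--550, 2002.

\bibitem{zucchet2024} N.~Zucchet and A.~Orvieto.
Recurrent neural networks: vanishing and exploding gradients are not the end of the story.
In \emph{NeurIPS}, 2024.

\end{thebibliography}

\appendix

\section{The constructions}
\label{app:lower}

\subsection{Proof of the lower bound for offsets}
\label{app:offsets}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Put $d = \lfloor\log_2(\min(\ell, \log T)/3)\rfloor$. For $1 \le k \le 2^d$, let $I_k$ be the set of
integers in $[16^{k-1}, 16^k)$ and let $\Delta_k = 3 \cdot 16^{-k}$. Since $16^k \le e^{3k} \le T$, every
$I_k$ is contained in $\{1, \dots, T-1\}$. The offset $\log(e^{\Delta_k} - 1)$ gives $\Delta = \Delta_k$.
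It lies in $[\log\Delta_k, 0] \subset [-3k, 0]$, so it is admissible.

A cell with this offset has $h_T = \sum_{s=0}^{T-1}(1 - e^{-\Delta_k})e^{-s\Delta_k}c_{T-s}$. The weights
sum to at most $1$, and those with $s \in I_k$ sum to $e^{-3/16} - e^{-3} > 3/4$. If $c_{T-s}$ equals a
sign $\sigma$ for all $s \in I_k$, then $\sigma h_T \ge 1/2$, whatever the other inputs are.

We list the elements of $\{-1,1\}^d$ as $\pi^1, \dots, \pi^{2^d}$. For $j \le n$ and $i \le d$, the
sequence $X_{j,i}$ has the value $\pi^k_i$ in coordinate $j$ at the positions $T - s$ with $s \in I_k$,
for every $k$. All its other entries are $0$, so only cell $j$ has a nonzero state. Given signs
$\sigma_{j,i}$, we give cell $j$ the offset of the index $k$ with
$\pi^k = (\sigma_{j,1}, \dots, \sigma_{j,d})$. The output $f$ then satisfies
$\sigma_{j,i}f(X_{j,i}) \ge 1/2$ for all $nd$ sequences.
\end{proof}

\subsection{Proof of the lower bound for the delta rule}
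\label{app:delta}

We first show that one head computes a sine of high frequency.

\begin{lemma}[Geometric phase]
\label{lem:phase}
Let $x \in [-1,1]^D$, $\Phi \ge 1$ and $T - 1 \ge 10\Phi^2/\beta$. There is a sequence of length $T$ on
which, for every $v$, all states of~\eqref{eq:delta} have norm at most $\beta$ and the output is within
$\beta/5$ of
\[
  \beta\sqrt{1 - u^2}\,\sin(\Phi u), \qquad
  u = \frac{\langle v, x\rangle}{\sqrt{1 + \langle v, x\rangle^2}} .
\]
\end{lemma}

\begin{proof}
We write one vector into the state and follow it in a frame that turns with the key. Put $N = T - 1$
and $\tau = \Phi/N$. The first token has $q_1 = (0,1)$, $x_1 = 0$ and $c_1 = -1$, so that
$h_1 = -\beta e_2$. For $1 \le j \le N$, token $1 + j$ has $q_{1+j} = (\cos j\tau, \sin j\tau)$,
$x_{1+j} = x$ and $c_{1+j} = 0$.

Let $G$ be the skew-symmetric matrix with $G\xi = e_3 \times \xi$, and let $k = (\sqrt{1-u^2}, 0, u)$.
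Then $k_{1+j} = e^{j\tau G}k$, and the vectors $\xi_j = -\beta^{-1}e^{-j\tau G}h_{1+j}$ satisfy
\[
  \xi_0 = e_2, \qquad \xi_j = (I - \beta kk^\top)\,e^{-\tau G}\xi_{j-1}, \qquad \|\xi_j\|_2 \le 1 .
\]
The component $s_j = k^\top\xi_j$ has $s_0 = 0$. Since $\|e^{-\tau G} - I\| \le \tau$, it satisfies
$|s_j| \le (1-\beta)(|s_{j-1}| + \tau)$, and hence $|s_j| \le \tau(1-\beta)/\beta$.

Let $P = I - kk^\top$ and $A = PGP$. Then
\[
  P\xi_j = Pe^{-\tau G}P\,\xi_{j-1} + s_{j-1}Pe^{-\tau G}k,
  \qquad \|Pe^{-\tau G}k\|_2 \le \tau .
\]
The matrices $G$ and $A$ are skew-symmetric with norm at most $1$, so $e^{-\tau G}$ and $e^{-\tau A}$ are
within $\tau^2/2$ of $I - \tau G$ and $I - \tau A$. This gives
$\|Pe^{-\tau G}P - e^{-\tau A}P\| \le \tau^2$, and therefore
$\|P\xi_j - e^{-\tau A}P\xi_{j-1}\|_2 \le \tau^2/\beta$. As $e^{-\tau A}$ is orthogonal and $Pe_2 = e_2$,
summing over $j$ gives
\[
  \|\xi_N - e^{-\Phi A}e_2\|_2 \le \frac{N\tau^2}{\beta} + |s_N|
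  \le \frac{\Phi^2 + \Phi}{\beta N} \le \frac15 .
\]

The plane orthogonal to $k$ has the orthonormal basis $e_2$ and $e' = (-u, 0, \sqrt{1-u^2})$. Since
$Ge_2 = -e_1$, we have $Ae_2 = ue'$ and $Ae' = -ue_2$. Thus
$e^{-\Phi A}e_2 = \cos(\Phi u)\,e_2 - \sin(\Phi u)\,e'$, whose third coordinate is
$-\sqrt{1-u^2}\sin(\Phi u)$. The rotation $e^{\Phi G}$ preserves third coordinates, so the output is
$-\beta$ times the third coordinate of $\xi_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delta}]
For (i), we apply Lemma~\ref{lem:phase} to the rows $u_i$ of a Hadamard matrix of order $m$, padded
with zeros, and to $\Phi = \frac{\pi}{2}\sqrt{m+1}$. Since $\Phi^2 \le 5m$, the length suffices. Given
signs $\sigma_i$, we take $v$ from~\eqref{eq:hadamard} with $\eta = 1/\sqrt m$. On input $i$ we then have
$u = \sigma_i/\sqrt{m+1}$, so that $\sin(\Phi u) = \sigma_i$ and $\sqrt{1-u^2} \ge 1/\sqrt2$. The margin is
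at least $\beta(1/\sqrt2 - 1/5) > \beta/2$.

For (ii), input $i$ has $x = 1$ and $\Phi_i = 2\pi \cdot 16^i$, and $10\Phi_i^2 \le 400 \cdot 256^m$. We
choose $v$ so that $u = \sum_{j=1}^m(8 - 4\sigma_j)16^{-j-1}$, which is possible because
$0 \le u \le 1/20$. The fractional part of $16^iu$ exceeds $1/2 - \sigma_i/4$ by a number in
$[0, 1/20]$. Hence $\sigma_i\sqrt{1-u^2}\sin(\Phi_iu) \ge 0.99\cos(\pi/10) > 0.9$, and the margin again
exceeds $\beta/2$.
\end{proof}

\section{The standard cells}
\label{app:examples}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
We write $s = \softplus(z + \theta)$. Its derivative is $1 - e^{-s} \le \min(1, s)$, so each partial
derivative of $\log\Delta$ in $\theta$, $z$ and $y$ lies in $[0,1]$. We also use
$\Delta e^{-\Delta} \le 1 - e^{-\Delta} = g$.

For (i), these facts give $|\nabla a| \le 3g$, $|w| \le rg$ and $|\nabla w| \le (3r + 1)g \le 4rg$. For
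saturation, note that $|\partial_\theta a| + |\partial_\theta w| \le e^{r}|\partial_\theta a|$. If
$\theta \le -\theta_0$, then $|\partial_\theta a| \le \Delta \le e^{2r - |\theta|}$, and
$3r - |\theta| \le -|\theta|/\theta_0$ because $\theta_0 \ge 3r + 1$. If $\theta \ge \theta_0$, then
$|\partial_\theta a| \le e^{r - \Delta}$ and
\[
  \Delta \ge e^{-r}(\theta - r) \ge (2r+2)\,\theta/\theta_0 - 1 \ge 2r + \theta/\theta_0 .
\]
Both cases give~\eqref{eq:saturate}.

For (ii), the inequality $\Delta \le (1 + \Delta)g$ gives $s \le (e^{-y} + s)g \le Mg/r$. Hence
$|w| \le Mg$ and $|\nabla w| \le (2r + 1)s \le 3Mg$. Since $\theta_0 > \theta_{\max}$, saturation concerns
only $\theta \le -\theta_0$. There
$|\partial_\theta a| + |\partial_\theta w| \le \Delta + rs \le e^{3r - |\theta|}$, and we conclude as in (i).

For (iii), $1 - a^2 \le 2g$ gives $|\nabla a| \le 4g$, $|w| \le 2rg$ and
$|\nabla w| \le (4r + 1)(1 - a^2) \le 10rg$.

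For (iv), the partial derivatives of $a$ in $\theta$, $z$ and $y$ have modulus at most $(1 + r)g$, and the
one in $v$ has modulus at most $g$. The function $w$ is the same as in (i).
\end{proof}

\end{document}
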